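\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{Deflating Less Often:\\ Convergence, Perturbation and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deflated conjugate gradient (CG) method pairs every matrix--vector product
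with a coarse solve, which is often the more expensive of the two. We ask how
many coarse solves are needed, assuming exact arithmetic.

Let the deflation subspace lie at an angle $\theta$ from an eigenspace whose
exact deflation would lower the condition number from $\kappa$ to $M$. We give a
two-grid CG method that takes only as many coarse solves as the CG bound
prescribes for the condition number $1+(\kappa-1)\sin^2\theta$. It takes as many
products as that bound prescribes for exact eigenvectors, plus at most four per
coarse solve. Among methods built from products, coarse solves, orthogonal
projections and linear combinations, the number of products is worst-case optimal
up to this surcharge and one further product. Among such methods with a
comparable number of products, the number of coarse solves is optimal up to
rounding as $\kappa/M\to\infty$.

For general subspaces we show that a refinement of the weak approximation
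constant, wherever it is at least $20$, gives the best worst-case rate of these
methods up to a constant factor. For uniformly stable linear methods it also
bounds from below the cost of halving the error for each individual matrix and
subspace.
\end{abstract}

\section{Introduction}

We study the iterative solution of a linear system
\[
  Ax=b
\]
whose matrix $A\in\K^{n\times n}$, $\K\in\{\mathbb R,\mathbb C\}$, is
self-adjoint and scaled so that its eigenvalues lie in $[1/\kappa,1]$. For a
condition number $y$ and a relative error $0<\varepsilon<1$ in the energy norm,
the standard bound for the conjugate gradient (CG) method \cite{Saad} prescribes
$\lceil N(y)\rceil$ steps, where
\[
  N(y):=\frac{\arcosh(1/\varepsilon)}{h(y)}\le\tfrac12\sqrt y\,\log\frac2\varepsilon,
  \qquad h(y):=\log\frac{\sqrt y+1}{\sqrt y-1}.
\]

Deflation \cite{Dostal,Nicolaides,SYEG} lowers this count with the help of a
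subspace $\cS$, given by the linearly independent columns of a matrix $V$. Kahl
and Rittich \cite[Theorem~3.4]{KR} bound the effective condition number of
deflated CG by the constant $K$ of a weak approximation property. They then treat
inexact eigenvectors. If $\cS$ lies at an angle $\theta$ from an eigenspace whose
deflation leaves only eigenvalues in $[1/M,1]$, their Proposition~4.3 gives
\begin{equation}\label{eq:KR}
  \sqrt{\kappa_{\rm eff}}\le\sqrt M+\sqrt\kappa\,\sin\theta .
\end{equation}

These bounds count iterations. Each iteration contains a \emph{product} with $A$
and a \emph{coarse solve}, that is, an application of
\[
  C:=V(V^*AV)^{-1}V^* .
\]
The coarse solve can dominate when $V$ has many dense columns or $V^*AV$ is
large. One remedy is to lower its accuracy \cite[Section~5]{KR}, \cite{VCS}.
Another is to apply it less often. Init-CG \cite{EG} applies it once. This is
enough for exact eigenvectors but not for inexact ones \cite{GRT}, so in practice
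it is repeated at restarts \cite{SO} or between cycles \cite{MWWY}. Two-grid
methods with polynomial smoothers \cite{Brousek,Lottes} also spend many products
per coarse solve.

To our knowledge it has not been asked how few coarse solves a given deflation
subspace permits. The closest result we know is that of Kovalev, Gasnikov and
Malinovsky \cite{KGM}. They minimize a strongly convex function of two blocks of
variables with separate, order-optimal counts for the two partial gradients.
Their result gives neither sharp constants nor lower bounds for individual
problems.

Section~\ref{sec:review} specifies the class of two-level methods that we
compare. Section~\ref{sec:conv} refines $K$ to a function $\Phi(\ell)$ that
bounds the convergence when there are about $\ell$ products per coarse solve.
Our two main results follow.

First, in Section~\ref{sec:pert} we show that the two terms in \eqref{eq:KR} can
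be paid for separately, and that only the second one requires coarse solves. Put
\[
  \kappa_\theta:=1+(\kappa-1)\sin^2\theta .
\]
Then the error $\varepsilon$ is reached with
\begin{equation}\label{eq:counts}
  k=\lceil N(\kappa_\theta)\rceil\ \text{coarse solves}
  \quad\text{and}\quad J<N(M)+4k\ \text{products}.
\end{equation}
No spectral gap is assumed. The method is CG with a two-grid preconditioner whose
smoother averages two consecutive Chebyshev iterates.

Second, in Section~\ref{sec:lower} we prove lower bounds. Every two-level method
that reaches the error $\varepsilon$ on all such problems has
\begin{equation}\label{eq:necessary}
  J+1\ge N(M)\qquad\text{and}\qquad
  \frac{k}{N(\kappa_\theta)}+\frac{J+1}{N(\kappa)}\ge1 .
\end{equation}
To save a fixed fraction of the $N(\kappa_\theta)$ coarse solves, one must
therefore spend that fraction of the products of undeflated CG. The same
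construction shows that a bound on $K$ alone allows essentially no saving over
deflated CG, and that $\Phi(\ell)$ gives the correct worst-case rate up to a
constant factor when $\Phi(\ell)\ge20$. For stable linear methods we prove a lower
bound in terms of $\Phi$ that holds for every single matrix and subspace.
Section~\ref{sec:examples} works out two examples.

The following notation is used below. We write $\dotp{\cdot}{\cdot}$ and
$\|\cdot\|$ for the Euclidean inner product and norm, $\|v\|_A^2=\dotp{Av}{v}$,
and $\preceq$ for the semidefinite order. We assume $\cS\ne\K^n$. The orthogonal
projection onto $\cS$ is $\pi(\cS)$, and the $A$-orthogonal one is
$\pi_A(\cS)=CA$. The \emph{relative error} of $z$ is $\|x-z\|_A/\|x\|_A$, and
$T_j$ is the Chebyshev polynomial of degree $j$. We set $h(1)=\infty$. Since
$h(y)=2\artanh(y^{-1/2})$, the function $\sqrt y\,h(y)$ decreases to $2$, and it
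is at most $2.2$ for $y\ge4$. All operations are exact.

\section{Review of Two-Level Methods}\label{sec:review}

A \emph{problem} is a triple $(A,\cS,b)$ with $b\neq0$. We start all iterations
from zero.

\begin{definition}\label{def:method}
A \emph{two-level method} generates finitely many vectors $y_0=b$ and
\[
  y_i=Z_iw_i,\qquad w_i\in\Span\{y_0,\dots,y_{i-1}\},\quad
  Z_i\in\{A,\;C,\;\pi(\cS)\},
\]
and returns a vector in their span. All choices may depend on the problem in an
arbitrary way. The steps with $Z_i=A$ are its products and those with $Z_i=C$ its
coarse solves. Applications of $\pi(\cS)$ are free.
\end{definition}

A multiplication by a stored matrix $AV$ or its adjoint counts as a product. The
definition covers deflated CG, Init-CG with restarts, and the two-level
preconditioners compared in \cite{TNVE} with polynomial smoothing. A fixed
positive definite preconditioner is included by passing to the symmetrically
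preconditioned matrix. Not covered are further setup work, such as smoothing the
columns of $V$, and other functions of $V^*AV$ as unit operations.

Our upper bounds all use one scheme. Let $p(\lambda)=1-\lambda g(\lambda)$ be a
real polynomial of degree $\ell\ge1$. Define a preconditioner $B$ by
\[
  z_1=g(A)r,\qquad z_2=z_1+C(r-Az_1),\qquad Br=z_2+g(A)(r-Az_2).
\]
We call CG preconditioned by $B$ \emph{two-grid CG with smoother $p$}. One
iteration takes one coarse solve and $2\ell+1$ products.

Let $P:=A^{1/2}CA^{1/2}$ and $Q:=I-P$. These are the orthogonal projections onto
$A^{1/2}\cS$ and $A^{-1/2}\cS^\perp$. We recall a standard estimate.

\begin{lemma}\label{lem:twogrid}
Let $\gamma<1$ and $\dotp{p(A)^2u}{u}\le\gamma\|u\|^2$ for all $u\in\range Q$.
Then $B$ is self-adjoint and positive definite, and the spectrum of $BA$ lies in
$[1-\gamma,1]$. After $k$ iterations the relative error is at most
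$1/\cosh\big(k\,h(\tfrac1{1-\gamma})\big)$.
\end{lemma}

\begin{proof}
We have $I-BA=p(A)(I-CA)p(A)$, so $I-A^{1/2}BA^{1/2}=p(A)Qp(A)$. This matrix is
positive semidefinite and has norm $\|Qp(A)^2Q\|\le\gamma$. The last statement is
the Chebyshev bound for CG.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

The \emph{weak approximation constant} of $\cS$ is the smallest $K$ with
$\|v-\pi(\cS)v\|^2\le K\|v\|_A^2$ for all $v$. For $\|A\|=1$ this is the constant
of \cite{KR}. Equivalently,
\begin{equation}\label{eq:K}
  K=\|(I-\pi(\cS))A^{-1/2}\|^2
   =\max_{0\ne y\perp\cS}\frac{\dotp{A^{-1}y}{y}}{\|y\|^2}\ \ge1 .
\end{equation}
To count the two operations separately we also keep track of the energy of the
approximating vector.

\begin{definition}
For real $\ell\ge1$, let $\Phi(\ell)$ be the smallest number such that
\[
  \min_{s\in\cS}\big(\|s\|_A^2+\ell^{-2}\|v-s\|^2\big)\le\Phi(\ell)\,\|v\|_A^2
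  \quad\text{for all }v\in\K^n .
\]
We call $\Phi$ the \emph{profile} of $(A,\cS)$.
\end{definition}

Part (i) of the next lemma is the usual identity for additive subspace
corrections; cf.\ \cite{TW}.

\begin{lemma}\label{lem:profile}
The profile has the following properties.
\begin{enumerate}
\item[(i)] $1/\Phi(\ell)$ is the smallest eigenvalue of $P+\ell^2A$.
\item[(ii)] $\Phi(\ell)$ is nonincreasing and $\ell^2\Phi(\ell)$ is nondecreasing.
\item[(iii)] $K/\ell^2\le\Phi(\ell)\le\min\{5K,\ \kappa/\ell^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=[\,P\mid\ell A^{1/2}\,]$ and $w=A^{1/2}v$. The pairs
$(A^{1/2}s,(v-s)/\ell)$ with $s\in\cS$ are the solutions of $Gz=w$ whose first
component lies in $\range P$. The solution of minimal norm is among them, and its
squared norm is $\dotp{(GG^*)^{-1}w}{w}$. As $GG^*=P+\ell^2A$, we obtain (i).

Part (ii) and the lower bound in (iii) follow from the definition. The choice
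$s=0$ gives $\Phi(\ell)\le\kappa/\ell^2$. For $s=\pi(\cS)v$ we have
$\|s\|_A\le\|v\|_A+\|v-s\|\le2\sqrt K\|v\|_A$, whence $\Phi(\ell)\le5K$.
\end{proof}

As smoother we take the scaled Chebyshev polynomial of the fourth kind,
\[
  w_\ell(\sin^2\psi):=\frac{\sin((2\ell+1)\psi)}{(2\ell+1)\sin\psi},
\]
which has degree $\ell$ and satisfies $w_\ell(0)=1$. The following estimate is
known \cite{Lottes}. We include a short proof.

\begin{lemma}\label{lem:fourth}
For $0\le\lambda\le1$ we have $w_\ell(\lambda)^2\le(1+\ell^2\lambda)^{-1}$.
\end{lemma}

\begin{proof}
Let $r=2\ell+1$ and $\lambda=\sin^2\psi$. Expanding
$w_\ell^2=r^{-2}|\sum_{j=0}^{r-1}e^{2\mathrm ij\psi}|^2$ gives
\[
  1-w_\ell^2=\frac2{r^2}\sum_{j=1}^{r-1}
  \big[(r-j)\sin^2(j\psi)+j\sin^2((r-j)\psi)\big].
\]
By $|\sin(r\psi)|\le|\sin(j\psi)|+|\sin((r-j)\psi)|$ and the Cauchy--Schwarz
inequality, the bracket is at least $j(r-j)r^{-1}\sin^2(r\psi)$. Summation yields
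$1-w_\ell^2\ge\frac13(r^2-1)\lambda w_\ell^2\ge\ell^2\lambda w_\ell^2$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\ell\ge1$ be an integer. After $k$ coarse solves and $(2\ell+1)k$ products,
two-grid CG with smoother $w_\ell$ has relative error at most
\[
  1/\cosh\big(2k/\sqrt{1+\Phi(\ell)}\,\big).
\]
\end{theorem}

\begin{proof}
Let $D=I+\ell^2A$ and $\gamma=\Phi(\ell)/(1+\Phi(\ell))$. By
Lemma~\ref{lem:profile}(i),
\[
  D=Q+(P+\ell^2A)\succeq Q+\Phi(\ell)^{-1}I\succeq\gamma^{-1}Q .
\]
Hence $\|QD^{-1}Q\|=\|D^{-1/2}QD^{-1/2}\|\le\gamma$. Lemma~\ref{lem:fourth} gives
$w_\ell(A)^2\preceq D^{-1}$. Now apply Lemma~\ref{lem:twogrid} and
$h(y)\ge2/\sqrt y$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} uses only standard two-grid arguments, and the idea of
separate counts for two blocks is in \cite{KGM}. Our contribution for general
subspaces is its converses, Corollary~\ref{cor:profile} and
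Theorem~\ref{thm:instance}.
\end{remark}

\section{Perturbed Eigenspaces}\label{sec:pert}

We turn to a bound with sharp constants. Fix $M>1$, and let $A_M$ arise from $A$
by replacing every eigenvalue in $[1/M,1]$ by $1$. Let $K_M$ be the weak
approximation constant of $\cS$ with respect to $A_M$. It measures only how well
$\cS$ approximates the eigenvectors with eigenvalues below $1/M$, and
$1\le K_M\le K$.

Let $\xi(\lambda)=(M+1-2M\lambda)/(M-1)$, so that $\xi(0)=\cosh h(M)$. We use the
smoother
\begin{equation}\label{eq:p}
  p_\ell(\lambda):=
  \frac{T_\ell(\xi(\lambda))+T_{\ell-1}(\xi(\lambda))}
       {T_\ell(\xi(0))+T_{\ell-1}(\xi(0))}.
\end{equation}
To apply it, run $\ell$ steps of the Chebyshev iteration for $[1/M,1]$ and average
the last two iterates with weights proportional to $T_\ell(\xi(0))$ and
$T_{\ell-1}(\xi(0))$.

\begin{lemma}\label{lem:p}
Let $\sigma_\ell=(\ell-\frac12)h(M)$. Then
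\[
  p_\ell(\lambda)^2\le1-\lambda\ \text{ on }[0,1/M],\qquad
  p_\ell(\lambda)^2\le\frac{1-\lambda}{\cosh^2\sigma_\ell}\ \text{ on }[1/M,1].
\]
\end{lemma}

\begin{proof}
The substitution $\xi=\cos\varphi$ shows that
$(T_\ell(\xi)+T_{\ell-1}(\xi))^2=(1+\xi)(1+T_{2\ell-1}(\xi))$. Moreover,
$1+\xi(\lambda)=(1-\lambda)(1+\xi(0))$. Therefore
\[
  p_\ell(\lambda)^2=(1-\lambda)\,
  \frac{1+T_{2\ell-1}(\xi(\lambda))}{1+T_{2\ell-1}(\xi(0))}.
\]
On $[0,1/M]$ we have $1\le\xi(\lambda)\le\xi(0)$, so the fraction is at most $1$.
On $[1/M,1]$ its numerator is at most $2$. Its denominator equals
$2\cosh^2\sigma_\ell$.
\end{proof}

The factor $1-\lambda$ in these bounds keeps the defects of the subspace and of
the smoother from multiplying.

\begin{theorem}\label{thm:max}
For every $A$ and $\cS$, every $M>1$ and every integer $\ell\ge1$, the condition
number of two-grid CG with smoother $p_\ell$ is at most
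\[
  \max\{K_M,\ \coth^2\sigma_\ell\}.
\]
After $k$ coarse solves and $(2\ell+1)k$ products the relative error is at most
\[
  1/\cosh\big(k\min\{h(K_M),\ (2\ell-1)h(M)\}\big).
\]
\end{theorem}

\begin{proof}
Write the maximum as $1/(1-\gamma)$. Then $\gamma\ge\cosh^{-2}\sigma_\ell$ and
$(1-\gamma)K_M\le1$. By Lemma~\ref{lem:p},
\[
  \frac{p_\ell(\lambda)^2-\gamma}{\lambda}\le
  \begin{cases}
    (1-\gamma)\lambda^{-1}-1, & 0<\lambda<1/M,\\
    (1-\gamma)-1, & 1/M\le\lambda\le1 .
  \end{cases}
\]
In other words, $A^{-1}(p_\ell(A)^2-\gamma I)\preceq(1-\gamma)A_M^{-1}-I$. Every
$u\in\range Q$ has the form $u=A^{-1/2}y$ with $y\perp\cS$. Using \eqref{eq:K} for
$A_M$, we find
\[
  \dotp{(p_\ell(A)^2-\gamma I)u}{u}\le\big((1-\gamma)K_M-1\big)\|y\|^2\le0 .
\]
Both claims follow from Lemma~\ref{lem:twogrid} and
$h(\coth^2\sigma_\ell)=2\sigma_\ell$.
\end{proof}

We specialize to the setting of \eqref{eq:KR}. For $1<M<\kappa$ and
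$0<\theta<\pi/2$, let $\cE(\kappa,M,\theta)$ be the class of problems, of any
dimension, with the following properties. The spectrum of $A$ lies in
$[1/\kappa,1]$. All but the $\dim\cS$ smallest eigenvalues are at least $1/M$.
Finally, eigenvectors for these smallest eigenvalues span a space $\cU$ with
$\|\pi(\cS)-\pi(\cU)\|\le\sin\theta$.

\begin{proposition}\label{prop:counts}
Every problem in $\cE(\kappa,M,\theta)$ has $K_M\le\kappa_\theta$. Let
$k=\lceil N(\kappa_\theta)\rceil$, and let $\ell$ be the least positive integer
with $(2\ell-1)k\ge N(M)$. Then two-grid CG with smoother $p_\ell$ reaches the
relative error $\varepsilon$ with $k$ coarse solves and fewer than $N(M)+4k$
products.
\end{proposition}

\begin{proof}
We have $A_M^{-1}\preceq I+(\kappa-1)\pi(\cU)$. For $y\perp\cS$ we have
$\|\pi(\cU)y\|=\|(\pi(\cU)-\pi(\cS))y\|\le\sin\theta\,\|y\|$. So
$K_M\le\kappa_\theta$ by \eqref{eq:K}. Both $k\,h(\kappa_\theta)$ and
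$k(2\ell-1)h(M)$ are at least $\arcosh(1/\varepsilon)$, and
Theorem~\ref{thm:max} gives the error bound. By the minimality of $\ell$,
$(2\ell-3)k<N(M)$, which gives the number of products.
\end{proof}

For $\kappa\sin^2\theta\gg1$ this means about
$\frac12\sqrt\kappa\sin\theta\,\log(2/\varepsilon)$ coarse solves. For
$\kappa\sin^2\theta\ll1$ each coarse solve gains a factor of about
$(\kappa-1)\sin^2\theta/4$.

\begin{remark}
The averaging in \eqref{eq:p} cannot be omitted. Let $A=\diag(1/\kappa,1)$ and
$\cS=\Span\{(\cos\theta,\sin\theta)^T\}$. Then $\range Q$ is spanned by
$(\sqrt\kappa\sin\theta,-\cos\theta)^T$, and the eigenvalues of $BA$ are $1$ and
\[
  \kappa_\theta^{-1}\big[\kappa\sin^2\theta\,(1-p(1/\kappa)^2)
  +\cos^2\theta\,(1-p(1)^2)\big].
\]
Take the usual Chebyshev smoother $p=T_\ell(\xi)/T_\ell(\xi(0))$ and let
$\kappa\to\infty$ with $\kappa_\theta$, $M$ and $\ell$ fixed. The condition number
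tends to $\kappa_\theta\coth^2(\ell\,h(M))$. This is a product where
Theorem~\ref{thm:max} has a maximum.
\end{remark}

\section{Necessity of the Coarse Solves}\label{sec:lower}

\subsection{Worst-Case Problems}

We construct problems on which a coarse solve acts like a shifted inverse, so that
every two-level method becomes a rational Krylov method. The next lemma combines
the classical Chebyshev--Markov rational functions \cite{Achieser} with the choice
of weights that Greenbaum \cite{Greenbaum} used for CG.

\begin{lemma}\label{lem:rational}
Let $\kappa>1$ and $t>0$, let $j\ge1$ and $k\ge0$ be integers, and put $d=j+k$.
There are nodes $1/\kappa=a_0<\dots<a_d=1$ and positive weights $\omega_i$ with
sum $1$ that have the following property. If $R(a)=g(a)/(a+t)^k$ with a polynomial
$g$ of degree at most $d$, and $R(0)=1$, then
\[
  \sum_{i=0}^d\omega_i|R(a_i)|^2\ge c^{-2},\qquad
  c:=\cosh\Big(j\,h(\kappa)+k\,h\Big(\frac{1+\kappa t}{1+t}\Big)\Big).
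\]
\end{lemma}

\begin{proof}
Let $q(y)=e^{-h(y)}=\tanh(\frac14\log y)$ and substitute
\[
  a=\frac{\kappa+1}{2\kappa}-\frac{\kappa-1}{4\kappa}\,(\zeta+\zeta^{-1}).
\]
For $s\ge0$ the point $a=-s$ corresponds to
$\zeta_s=q\big(\kappa(1+s)/(1+\kappa s)\big)\in(0,1)$. Define
\[
  W(\zeta)=\zeta^j\Big(\frac{\zeta-\zeta_t}{1-\zeta_t\zeta}\Big)^k,
  \qquad R_*=\tfrac12(W+W^{-1}).
\]
Since $W(1/\zeta)=1/W(\zeta)$, the function $R_*$ is rational in $a$. Its only
poles are one of order $j$ at infinity and one of order $k$ at $-t$. Thus
$(a+t)^kR_*$ is a polynomial of degree $d$. The subtraction formula for $\tanh$
gives $W(\zeta_0)=q(\kappa)^j\,q\big(\frac{1+\kappa t}{1+t}\big)^k$, so that
$R_*=c$ at $a=0$.

As $\zeta$ traverses the upper unit semicircle, $a$ increases from $1/\kappa$ to
$1$, while $|W|=1$ and $\arg W$ increases from $0$ to $d\pi$. This yields nodes
$a_i$ with $R_*(a_i)=(-1)^i$. For any $R=g/(a+t)^k$ with $\deg g\le d$, Lagrange
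interpolation of $g$ gives
\[
  R(0)=\sum_i l_iR(a_i),\qquad
  l_i=\Big(1+\frac{a_i}{t}\Big)^k\prod_{m\ne i}\frac{a_m}{a_m-a_i}.
\]
The sign of $l_i$ is $(-1)^i$, so the choice $R=R_*$ shows $\sum_i|l_i|=c$. Put
$\omega_i=|l_i|/c$. If $R(0)=1$, then
$1\le c\sum_i\omega_i|R(a_i)|\le c\,(\sum_i\omega_i|R(a_i)|^2)^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $0<\theta<\pi/2$, and let $J,k\ge0$ be integers. There is a
problem of dimension $2(J+k+2)$ with $K=\kappa_\theta$ that lies in
$\cE(\kappa,M,\theta)$ for all $1<M<\kappa$ and has the following property. Every
two-level method with at most $J$ products and $k$ coarse solves has relative
error at least
\[
  1/\cosh\big(k\,h(\kappa_\theta)+(J+1)\,h(\kappa)\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rational} with $j=J+1$ and $t=\tan^2\theta$, for which
$(1+\kappa t)/(1+t)=\kappa_\theta$. With $v=(\cos\theta,\sin\theta)^T$, define
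\[
  A=\bigoplus_{i=0}^d\diag(a_i,1),\qquad
  \cS=\bigoplus_{i=0}^d\Span\{v\},\qquad
  b=\bigoplus_{i=0}^d\sqrt{\omega_ia_i}\binom10 .
\]
The first coordinates of the blocks span an eigenspace $\cU$ for the $d+1$
smallest eigenvalues. The remaining eigenvalues equal $1$, and
$\|\pi(\cS)-\pi(\cU)\|=\sin\theta$. By \eqref{eq:K},
$K=\max_i(a_i^{-1}\sin^2\theta+\cos^2\theta)=\kappa_\theta$.

On the block with $a=a_i$, the operations $A$, $C$ and $\pi(\cS)$ are
\[
  \diag\big((a+t)-t,\,1\big),\qquad
  \frac{vv^T}{(a+t)\cos^2\theta},\qquad vv^T .
\]
By induction, each generated vector has the blocks $\sqrt{\omega_ia_i}\,f(a_i)$,
where $f$ is a Laurent polynomial in $a+t$ with coefficients in $\K^2$ that do not
depend on $i$. Only a product can raise the largest exponent, only a coarse solve
can lower the smallest one, and each does so by at most one. For the returned
vector $z$ the exponents therefore lie in $[-k,J]$.

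Let $f_1$ be the first component of its $f$. Then $R(a)=1-af_1(a)$ satisfies the
assumptions of Lemma~\ref{lem:rational}. The solution $x$ has the blocks
$\sqrt{\omega_i/a_i}\,(1,0)^T$, so $\|x\|_A=1$. Keeping only first coordinates,
we obtain $\|x-z\|_A^2\ge\sum_i\omega_i|R(a_i)|^2\ge c^{-2}$.
\end{proof}

We draw three consequences. The first is the converse of
Proposition~\ref{prop:counts}.

\begin{corollary}\label{cor:eig}
If a two-level method reaches the relative error $\varepsilon$ on all of
$\cE(\kappa,M,\theta)$ with at most $J$ products and $k$ coarse solves, then
\eqref{eq:necessary} holds. In particular, if $J+1\le\mu N(M)$, then
\[
  k\ge\big(1-\mu\sqrt{M/\kappa}\,\big)\,N(\kappa_\theta).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives
$k\,h(\kappa_\theta)+(J+1)h(\kappa)\ge\arcosh(1/\varepsilon)$, which is the second
inequality in \eqref{eq:necessary}. The last claim follows from it, because
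$N(M)/N(\kappa)=h(\kappa)/h(M)\le\sqrt{M/\kappa}$.

For the first inequality, use Lemma~\ref{lem:rational} with $(M,J+1,0)$ in place
of $(\kappa,j,k)$. Let $A=\diag(1/\kappa,a_0,\dots,a_d)$, let $\cS$ be the first
coordinate axis, and let
$b=(0,\sqrt{\omega_0a_0},\dots,\sqrt{\omega_da_d})^T$. Then $C$ and $\pi(\cS)$
annihilate all generated vectors. The error is thus $R(A)x$ for a polynomial $R$
of degree at most $J+1$ with $R(0)=1$. Hence
$\varepsilon\ge1/\cosh((J+1)h(M))$.
\end{proof}

The second consequence is that the saving depends on the closeness of $\cS$ to an
eigenspace. If only $K$ is known, it is essentially optimal to use a coarse solve
in every iteration until none are left, and then to continue with plain CG.

\begin{corollary}
Let $1<K_0<\kappa$, and consider the problems with spectrum in $[1/\kappa,1]$ and
$K\le K_0$. On one of them, every two-level method with at most $J$ products and
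$k$ coarse solves has relative error at least
$1/\cosh(k\,h(K_0)+(J+1)h(\kappa))$. On all of them, twice this error is reached
with $k$ coarse solves and $J+1+3k$ products.
\end{corollary}

\begin{proof}
For the lower bound, choose $\theta$ with $\kappa_\theta=K_0$ in
Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:max} with
$\ell=1$ and $M=K_0$, where $\coth^2\sigma_1=K_0\ge K_M$. Append $J+1$ steps of CG
and use $\cosh(\alpha+\beta)\le2\cosh\alpha\cosh\beta$.
\end{proof}

The third consequence is that no analysis in terms of the profile can improve the
rate in Theorem~\ref{thm:general} by more than a constant factor, as long as
$\Phi(\ell)\ge20$.

\begin{corollary}\label{cor:profile}
Let $\Phi$ be the profile of any pair $(A,\cS)$, and let $k,\ell\ge1$ be integers
with $\Phi(\ell)\ge20$. There is a problem whose profile is nowhere larger than
$\Phi$ and on which every two-level method with at most $k$ coarse solves and
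$(2\ell+1)k$ products has relative error at least
$1/\cosh\big(14k/\sqrt{\Phi(\ell)}\,\big)$.
\end{corollary}

\begin{proof}
Take the problem of Theorem~\ref{thm:lower} with $\kappa=\ell^2\Phi(\ell)$,
$\kappa_\theta=\Phi(\ell)/5$ and $J=(2\ell+1)k$. By Lemma~\ref{lem:profile}, its
profile at any $m\ge1$ is at most $\Phi(\ell)\min\{1,\ell^2/m^2\}\le\Phi(m)$.
Since $\kappa>\kappa_\theta\ge4$ and $J+1\le4\ell k$,
\[
  k\,h(\kappa_\theta)+(J+1)h(\kappa)
  \le\frac{2.2\,(\sqrt5+4)\,k}{\sqrt{\Phi(\ell)}}
  \le\frac{14k}{\sqrt{\Phi(\ell)}}.\qedhere
\]
\end{proof}

\subsection{Individual Problems}

A method tailored to one matrix can beat these bounds. For example,
$(I-A)(I-\kappa A)$ vanishes for $A=\diag(1/\kappa,1)$. On other matrices,
however, it amplifies the error by a factor of order $\kappa$. We now show that
every linear method that halves the error much sooner than the profile suggests
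has such an instability.

\begin{definition}
A \emph{linear method of type $(J,k)$} is a polynomial $F$ in two noncommuting
variables, with constant term $1$, in which each monomial contains the first
variable at most $J$ times and the second at most $k$ times. Its error propagator
is $F(A,\pi_A(\cS))$. For $\Gamma\ge1$ it is \emph{$\Gamma$-stable} if
$\|F(A,\pi_A(\cS))\|_A\le\Gamma$ for all positive definite $A\preceq I$ and all
$\cS$, in every dimension.
\end{definition}

Every scheme with fixed coefficients that combines $J$ Richardson steps and $k$
coarse corrections is of this type. Take a polynomial that equals $1$ at zero and
is bounded by $1$ in modulus on $[0,1]$. It gives a $1$-stable method when applied
to $A$, to $\frac12(A+\pi_A(\cS))$, to $(I-\pi_A(\cS))A(I-\pi_A(\cS))$, or to $BA$
with one of our smoothers. Products of such methods are $1$-stable as well. In
particular, Theorems~\ref{thm:general} and~\ref{thm:max} remain true for the
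$1$-stable methods in which the Chebyshev iteration replaces CG.

The proof below deforms the given problem into a singular one and bounds the
speed at which $F$ can change on the way. The idea is borrowed from the polynomial
method for quantum query lower bounds \cite{BBCMW}. We use Bernstein's inequality
\cite[Chapter~11]{Boas}: a finite sum $f(t)=\sum_jc_je^{\mathrm i\nu_jt}$ with
real $|\nu_j|\le\sigma$ satisfies
$\sup_{\mathbb R}|f'|\le\sigma\sup_{\mathbb R}|f|$.

\begin{theorem}\label{thm:instance}
Let $F$ be a $\Gamma$-stable linear method of type $(J,k)$ with $J\ge k\ge1$.
Then for every pair $(A,\cS)$,
\[
  \|F(A,\pi_A(\cS))\|_A\ge1-\frac{10\,\Gamma k^2}{\Phi(J/k)} .
\]
\end{theorem}

\begin{proof}
We have $\|F(A,\pi_A(\cS))\|_A=\|F(A,P)\|$. For fixed $A$, a suitable choice of
$\cS$ makes $P$ any given orthogonal projection $Y\ne I$. By continuity,
$\|F(X,Y)\|\le\Gamma$ for all such $Y$ and all $0\preceq X\preceq I$.

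Let $u$ be a unit eigenvector for the smallest eigenvalue of $J^2A+k^2P$. Write
$\dotp{Au}{u}=\sin^2\alpha$ and $\dotp{Pu}{u}=\sin^2\beta$ with
$\alpha,\beta\in[0,\pi/2]$. By Lemma~\ref{lem:profile}(i),
\begin{equation}\label{eq:angles}
  J^2\sin^2\alpha+k^2\sin^2\beta=k^2/\Phi(J/k).
\end{equation}
If $\alpha$ or $\beta$ equals $\pi/2$, the asserted bound is negative. So assume
that both are smaller.

If $\beta>0$, write $u=\cos\beta\,u_0+\sin\beta\,u_1$ with unit vectors
$u_0\in\ker P$ and $u_1\in\range P$, and put $H=\beta(u_0u_1^*-u_1u_0^*)$. Then
$e^Hu=u_0$. If $\beta=0$, put $H=0$. For real $t$,
\[
  Y(t):=e^{(t-1)H}Pe^{(1-t)H}
\]
is an orthogonal projection of the same rank as $P$, with $Y(1)=P$ and $Y(0)u=0$.
The eigenvalues of the skew-adjoint matrix $H$ lie in $\{0,\pm\mathrm i\beta\}$.
So the entries of $Y(t)$ are exponential sums with frequencies in
$[-2\beta,2\beta]$.

Apply the same construction to the orthogonal projection and the vector
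\[
  \begin{pmatrix}A&(A-A^2)^{1/2}\\(A-A^2)^{1/2}&I-A\end{pmatrix},
  \qquad\binom u0 ,
\]
for which the angle is $\alpha$. Let $X(t)$ be the upper left block of the result.
Then $0\preceq X(t)\preceq I$, $X(1)=A$ and $X(0)u=0$, and the frequencies lie in
$[-2\alpha,2\alpha]$.

The function $f(t)=\operatorname{Re}\dotp{F(X(t),Y(t))u}{u}$ is bounded by
$\Gamma$, and its frequencies are at most $\sigma=2(J\alpha+k\beta)$ in modulus.
Bernstein's inequality, used twice, gives $|f''|\le\Gamma\sigma^2$.

Next, $f(t)=1+O(t^2)$ as $t\to0$. Indeed, $X(t)u$ and $Y(t)u$ are $O(t)$ and both
matrices are self-adjoint, so monomials of length at least two contribute
$O(t^2)$. The functions $\dotp{X(t)u}{u}$ and $\dotp{Y(t)u}{u}$ are smooth,
nonnegative and zero at $t=0$, so they are $O(t^2)$ too. Taylor's formula and
$\varphi\le\frac\pi2\sin\varphi$ on $[0,\pi/2]$ now yield
\[
  \|F(A,P)\|\ge f(1)\ge1-2\Gamma(J\alpha+k\beta)^2
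  \ge1-\pi^2\Gamma\,(J^2\sin^2\alpha+k^2\sin^2\beta).
\]
The claim follows from \eqref{eq:angles} and $\pi^2<10$.
\end{proof}

\begin{corollary}
Suppose that a $\Gamma$-stable linear method of type $(J,k)$, $J\ge k\ge1$, has
$\|F(A,\pi_A(\cS))\|_A\le\frac12$ for some pair $(A,\cS)$. Then, for the same pair,
two-grid CG with smoother $w_{\lceil J/k\rceil}$ halves the error with at most
$5\sqrt\Gamma\,k$ coarse solves and $25\sqrt\Gamma\,J$ products.
\end{corollary}

\begin{proof}
Let $\ell=\lceil J/k\rceil$. Theorem~\ref{thm:instance} gives
$1+\Phi(\ell)\le21\Gamma k^2$. Since $\arcosh2<1.32$, Theorem~\ref{thm:general}
shows that $\lceil0.66\sqrt{21\Gamma}\,k\rceil\le5\sqrt\Gamma\,k$ iterations
suffice. Each takes $2\ell+1\le5J/k$ products.
\end{proof}

\section{Examples}\label{sec:examples}

This section evaluates the bounds in two situations. It reports no measurements.

\subsection{Inexact Eigenvectors}

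Let $\kappa=10^8$, $M=10^4$, $\sin\theta=10^{-4}$ and $\varepsilon=10^{-8}$. Then
$\kappa_\theta\approx2$, $N(\kappa_\theta)\approx10.84$ and $N(M)\approx955.7$.
Even with exact eigenvectors, the bound for deflated CG prescribes $956$
iterations, each with a coarse solve. Proposition~\ref{prop:counts} gives
$\ell=44$ and guarantees the same accuracy with $979$ products and $11$ coarse
solves. By \eqref{eq:necessary}, any two-level method with only $10$ coarse solves
needs more than $7400$ products in the worst case.

\subsection{Subdomain Deflation}

Let $A$ be $1/(4d)$ times the $(2d+1)$-point Dirichlet Laplacian on
$\{1,\dots,L\}^d$. Extend grid functions by zero. Then $4d\|v\|_A^2$ is the sum of
the squared differences of $v$ over all edges of $\mathbb Z^d$. Let $m\ge2$ divide
$L$, and tile the grid and its exterior by cubes with $m^d$ points. Let $\cS$
consist of the grid functions that are constant on each cube, as in
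\cite{Nicolaides}. Upper bounds like the following one are familiar from domain
decomposition \cite{TW}.

\begin{proposition}
For this pair,
\[
  \max\Big\{\frac{m^2}{10\ell^2},\
  \Big(\frac4m+\frac{3\ell^2}{L^2}\Big)^{-1}\Big\}
  \le\Phi(\ell)\le m+\frac{dm^2}{\ell^2}.
\]
\end{proposition}

\begin{proof}
Let $s=\pi(\cS)v$, with value $s_D$ on the cube $D$. The smallest positive
eigenvalue of the graph Laplacian of a cube is $4\sin^2(\pi/2m)\ge4/m^2$, so
$\|v-s\|^2\le dm^2\|v\|_A^2$. For a coordinate direction $e$, the Cauchy--Schwarz
inequality gives
\[
  m^{d-1}|s_{D+me}-s_D|^2\le\frac1m\sum_{i\in D}|v_{i+me}-v_i|^2
  \le\sum_{i\in D}\sum_{j=0}^{m-1}|v_{i+(j+1)e}-v_{i+je}|^2 .
\]
Summing over $D$ and $e$ counts each edge $m$ times on the right. Thus
$\|s\|_A^2\le m\|v\|_A^2$, and the upper bound follows.

The function $\prod_r\sin(2\pi i_r/(m+1))$ on the first cube, extended by zero, is
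orthogonal to $\cS$. Its Rayleigh quotient is $\sin^2(\pi/(m+1))\le10/m^2$. Hence
$K\ge m^2/10$, and Lemma~\ref{lem:profile}(iii) gives the first lower bound.

The vector $v_i=\prod_r\sin(\pi i_r/(L+1))$ is an eigenvector with eigenvalue
$\sin^2(\pi/(2L+2))\le3/L^2$. Along a grid line its squared differences are
proportional to the numbers $\cos^2(\pi(j+\frac12)/(L+1))$, $0\le j\le L$, whose
sum is $(L+1)/2$. Only $L/m+1$ of these edges join different cubes, so such edges
carry at most the fraction $4/m$ of the energy of $v$. Elements of $\cS$ have
nonzero differences only on these edges, whence
$\|\pi_A(\cS)v\|_A^2\le\frac4m\|v\|_A^2$. The Rayleigh quotient of $P+\ell^2A$ at
$A^{1/2}v$ gives the second lower bound.
\end{proof}

Fix $d$. The bound $\kappa_{\rm eff}\le K$ prescribes order $m$ coarse solves per
digit of accuracy. With $\ell=\lceil\sqrt m\,\rceil$, Theorem~\ref{thm:general}
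needs only $O(\sqrt m)$ coarse solves, together with $O(m)$ products. Conversely,
by Theorem~\ref{thm:instance}, a $\Gamma$-stable linear method of type $(J,k)$,
$J\ge k\ge1$, that halves every error for this pair satisfies
\[
  J\ge\frac{m}{\sqrt{200\,\Gamma}}\qquad\text{and}\qquad
  \frac{4k^2}{m}+\frac{3J^2}{L^2}\ge\frac1{20\,\Gamma}.
\]
For fixed $\Gamma$ it therefore needs order $\sqrt m$ coarse solves, unless $J$ is
at least of the order $L$ of undeflated CG.

\section{Conclusions}

When inexact eigenvectors are deflated, the number of coarse solves is governed by
$\kappa\sin^2\theta$. The eigenvalues that are not deflated can be handled by
products alone, at the rate that exact eigenvectors would give. This matters most
when many dense eigenvectors are stored and the projection dominates the cost of
an iteration.

The lower bounds concern the methods of Definition~\ref{def:method} and, for
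individual problems, stable linear methods. We have not determined how many of the
$4k$ additional products in \eqref{eq:counts} are necessary. Nor have we studied
rounding errors, or how much superlinear convergence survives the fixed polynomial
smoother.

\begin{thebibliography}{99}
\bibitem{Achieser} N.~I. Achieser, \emph{Theory of Approximation}, Ungar, 1956.
\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, R.~de Wolf, Quantum
lower bounds by polynomials, \emph{J. ACM} 48 (2001).
\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{Brousek} J.~Brousek et al., An overview of multilevel methods with
aggressive coarsening and massive polynomial smoothing, \emph{Electron. Trans.
Numer. Anal.} 44 (2015).
\bibitem{Dostal} Z.~Dost\'al, Conjugate gradient method with preconditioning by
projector, \emph{Int. J. Comput. Math.} 23 (1988).
\bibitem{EG} J.~Erhel, F.~Guyomarc'h, An augmented conjugate gradient method for
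solving consecutive symmetric positive definite linear systems, \emph{SIAM J.
Matrix Anal. Appl.} 21 (2000).
\bibitem{GRT} L.~Giraud, D.~Ruiz, A.~Touhami, A comparative study of iterative
solvers exploiting spectral information for SPD systems, \emph{SIAM J. Sci.
Comput.} 27 (2006).
\bibitem{Greenbaum} A.~Greenbaum, Comparison of splittings used with the conjugate
gradient algorithm, \emph{Numer. Math.} 33 (1979).
\bibitem{KR} K.~Kahl, H.~Rittich, The deflated conjugate gradient method:
convergence, perturbation and accuracy, arXiv:1209.1963, version of October 2016.
\bibitem{KGM} D.~Kovalev, A.~Gasnikov, G.~Malinovsky, An optimal algorithm for
strongly convex min-min optimization, arXiv:2212.14439.
\bibitem{Lottes} J.~Lottes, Optimal polynomial smoothers for multigrid V-cycles,
\emph{Numer. Linear Algebra Appl.} 30 (2023).
\bibitem{MWWY} R.~B. Morgan, T.~Whyte, W.~Wilcox, Z.~Yang, Two-grid deflated
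Krylov methods for linear equations, arXiv:2005.03070.
\bibitem{Nicolaides} R.~A. Nicolaides, Deflation of conjugate gradients with
applications to boundary value problems, \emph{SIAM J. Numer. Anal.} 24 (1987).
\bibitem{Saad} Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd
ed., SIAM, 2003.
\bibitem{SYEG} Y.~Saad, M.~Yeung, J.~Erhel, F.~Guyomarc'h, A deflated version of
the conjugate gradient algorithm, \emph{SIAM J. Sci. Comput.} 21 (2000).
\bibitem{SO} A.~Stathopoulos, K.~Orginos, Computing and deflating eigenvalues
while solving multiple right-hand side linear systems with an application to
quantum chromodynamics, \emph{SIAM J. Sci. Comput.} 32 (2010).
\bibitem{TNVE} J.~M. Tang, R.~Nabben, C.~Vuik, Y.~A. Erlangga, Comparison of
two-level preconditioners derived from deflation, domain decomposition and
multigrid methods, \emph{J. Sci. Comput.} 39 (2009).
\bibitem{TW} A.~Toselli, O.~Widlund, \emph{Domain Decomposition Methods:
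Algorithms and Theory}, Springer, 2005.
\bibitem{VCS} P.~Vacek, E.~Carson, K.~M. Soodhalter, The effect of approximate
coarsest-level solves on the convergence of multigrid V-cycle methods,
arXiv:2306.06182.
\end{thebibliography}

\end{document}
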